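# A short proof of the uniform turnpike theorem for finite Markov decision processes, with a correction at break points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite discounted Markov decision process, the turnpike integer is the horizon from which on every optimal first decision is also optimal for the infinite horizon. Lewis and Paul proved that it is bounded on every closed interval of discount factors in $[0,1)$ that avoids break points and degenerate points. We derive this from one inequality. Their manuscript also asserts that the turnpike integer is bounded around a break point exactly when value iteration converges finitely there. A four-state example shows that both implications are false. We prove the "if" implication when rewards are non-negative and exactly two decision rules are optimal at the break point. We also give a necessary and sufficient condition at break points where the optimality gaps open at least linearly. Finally, if every decision rule has a nonsingular transition matrix, then for almost all rewards the turnpike integer is unbounded near every break point.

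*Key words:* Markov decision processes; turnpike theorems; value iteration; planning horizons

## 1. Introduction

A turnpike theorem says that the best way to begin a long planning problem is to act as if it would never end. Such theorems justify rolling horizon procedures, and they raise the question of how long the horizon must be.

For a Markov decision process (MDP) with finite state and action sets, Shapiro (1968) showed that each discount factor $\alpha<1$ has a finite *turnpike integer* $N(\alpha)$. From that horizon on, every optimal first decision rule is infinite horizon optimal.

Lewis and Paul (2019) let $\alpha$ vary. The optimal policy changes at finitely many *break points*, and it may be tied with another policy at isolated *degenerate points*. Their manuscript has two principal statements.

**(I)** (Their Theorem 1, with their Remark 4.) $N$ is bounded on every closed interval in $[0,1)$ that contains no break point and no degenerate point.

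**(B)** (Their Theorem 4.) Suppose an interval is bounded away from 1 and contains exactly one break point and no degenerate point. Then $N$ is bounded on it if and only if value iteration converges finitely at the break point.

We show the following.

- Statement (I) follows in a few lines from one inequality (Theorem 1). The proof needs none of the subsequences, double limits or cases for multiple optimal policies in the original argument. It also covers intervals that contain $0$.
- **Statement (B) is false in both directions** (Example 1), so it cannot be proved at full strength.
- The "if" half of (B) holds for non-negative rewards when exactly two rules are optimal at the break point (Theorem 2). This is the case that Lewis and Paul write out.
- A tie condition at the break point is always necessary for boundedness. It is sufficient when the optimality gaps open at least linearly (Theorem 3), which they do for almost all rewards (Theorem 4(a)).
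- The advertised conclusion of (B), that boundedness near a break point is exceptional, is correct. It holds for almost all rewards whenever the transition matrices are nonsingular (Theorem 4(b)).

The inequality behind Theorem 1 is not new. For fixed $\alpha$ it is the usual optimality gap argument behind turnpike bounds and action elimination (Shapiro 1968; MacQueen 1967; Puterman 1994, Chapter 6). Our point is that it is already uniform in $\alpha$.

The closest later work is Feinberg and He (2025). We describe it from memory, as we could not compare against its full text. They obtain (I) from upper semicontinuity of $N$, treat small discount factors separately, and exhibit degenerate ("touching") points. Our proof of (I) needs neither the semicontinuity theorem nor a separate theory near $0$. They also prove that the tie condition is necessary, and that it is sufficient under an additional hypothesis on derivatives. The tie condition and Theorem 3(a) should therefore be credited to them, and Theorem 3(b) is a result of the same type. We claim no priority for noticing that (B) fails.

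All references to Lewis and Paul are to the manuscript version. One published form of their abstract claims only sufficient conditions for unboundedness, so the journal text may differ. We use none of their results.

Section 2 fixes notation. Section 3 opens with the counterexample and then treats the interior of the canonical partition, its boundary, and typical rewards. Section 4 concludes.

## 2. Background and preliminaries

The state set $\mathbb X$ and the action sets $A(x)$ are finite. Action $a$ in state $x$ earns $r(x,a)\ge0$ and leads to state $y$ with probability $p(y|x,a)$. A decision rule $f$ selects one action in each state, and has reward vector $r_f$ and transition matrix $P_f$. Inequalities and maxima of vectors are componentwise, and $\|\cdot\|$ is the maximum norm.

For $\alpha\in[0,1)$, the optimal $n$-horizon and infinite horizon values satisfy $v_{0,\alpha}=0$ and

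$$
v_{n,\alpha}=\max_f\{r_f+\alpha P_fv_{n-1,\alpha}\},\qquad v_\alpha=\max_f\{r_f+\alpha P_fv_\alpha\}. \tag{1}
$$

Let $F^n(\alpha)$ and $F^\infty(\alpha)$ be the non-empty sets of rules that attain these maxima in every state. We call the rules in $F^\infty(\alpha)$ *optimal at $\alpha$*. We use the following textbook facts (Puterman 1994, Chapters 4 and 6).

- The vector $v_{n,\alpha}$ is the maximum of the values $v^\pi_{n,\alpha}$ of the finitely many sequences $\pi$ of $n$ rules, and one sequence attains it in every state. Each $v^\pi_{n,\alpha}$ is a polynomial in $\alpha$.
- The vector $v_\alpha$ is the maximum of the stationary values $v^f_\alpha=\sum_{k\ge0}\alpha^kP_f^kr_f$. These are rational in $\alpha$ with no pole in $[0,1)$. A rule $f$ is optimal at $\alpha$ if and only if $v^f_\alpha=v_\alpha$.
- We have $\|v_\alpha-v_{n,\alpha}\|\le\alpha\|v_\alpha-v_{n-1,\alpha}\|$. Since rewards are non-negative, also $v_{n,\alpha}\le v_\alpha$.

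In particular, $v_\alpha$ and each $v_{n,\alpha}$ are Lipschitz in $\alpha$ on compact subsets of $[0,1)$.

Define

$$
\Delta_\alpha(x,a)=v_\alpha(x)-r(x,a)-\alpha\sum_y p(y|x,a)v_\alpha(y)\ \ge 0,
$$

and let $\Delta_\alpha(f)$ be the vector with components $\Delta_\alpha(x,f(x))$. The **gap** of $f$ is $g_\alpha(f)=\|\Delta_\alpha(f)\|$. It is continuous in $\alpha$ and vanishes exactly when $f$ is optimal.

A non-zero rational function has finitely many zeros. Hence $[0,1)$ splits into finitely many intervals $I_i=[\beta_i,\beta_{i+1})$ such that one rule $d_i$ is optimal throughout $I_i$, and adjacent rules $d_{i-1},d_i$ have different value functions (Smallwood 1966). This is the **canonical partition**, and the points $\beta_i\in(0,1)$ are its **break points**. No rule is optimal on intervals on both sides of a break point, because its rational value function would then equal both $v^{d_{i-1}}_\alpha$ and $v^{d_i}_\alpha$.

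On $I_i$ the components of $\Delta_\alpha(f)$ are rational. So each rule is optimal either throughout $I_i$ or at only finitely many of its points.

**Definition 1.** An interior point of $I_i$ is **degenerate** if some rule is optimal there but not throughout $I_i$. Break points and degenerate points are called **critical**.

There are finitely many critical points, and $F^\infty$ is constant on any subinterval of $(0,1)$ that avoids them.

**Definition 2.** The **turnpike integer** $N(\alpha)$ is the least $N\ge1$ such that $F^n(\alpha)\subseteq F^\infty(\alpha)$ for all $n\ge N$. For an interval $I$, put $N(I)=\sup_{\alpha\in I}N(\alpha)$. Value iteration **converges finitely** at $\beta$ if $v_{M,\beta}=v_\beta$ for some $M$, and hence for all larger $M$.

## 3. Turnpike theory

We begin with an example that shows what can be true at a break point.

**Example 1.** Let $q\in\{3/4,1\}$ and consider the following MDP.

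| State | Action | Reward | Next state |
|---|---|---|---|
| 0 | only one | $0$ | 0 |
| 1 | up | $1$ | 2 |
| 1 | down | $2-2q$ | 3 with probability $q$, otherwise 0 |
| 2 | stay | $1$ | 2 |
| 2 | quit | $2$ | 0 |
| 3 | only one | $4$ | 0 |

Put $t=2\alpha-1$ and $s_n=1+\alpha+\dots+\alpha^{n-2}$, with $s_\infty=1/(1-\alpha)$. For every horizon $2\le n\le\infty$, *quit* is worth $2$ and *down* is worth $2+2qt$. Both *stay* and *up* are worth $1+\alpha v_{n-1,\alpha}(2)$. By induction from $v_{1,\alpha}(2)=2$, this equals $2+t$ if $\alpha\le\frac12$, and $2+ts_n$ if $\alpha\ge\frac12$.

So for these horizons *quit* strictly beats *stay* when $\alpha<\frac12$, and the reverse holds when $\alpha>\frac12$. The advantage of *up* over *down* is

$$
t(1-2q)\quad\text{if }\alpha\le\tfrac12,\qquad\qquad t(s_n-2q)\quad\text{if }\alpha\ge\tfrac12. \tag{2}
$$

Since $s_\infty>2$ for $\alpha>\frac12$, the unique optimal rule is (*up*, *quit*) below $\frac12$ and (*up*, *stay*) above it. Thus $\frac12$ is the only break point, and there are no degenerate points. At $\alpha=\frac12$ all four rules are optimal, and value iteration converges finitely: $v_{2,1/2}=v_{1/2}=(0,2,2,4)$.

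*Case $q=1$.* Fix a finite $n\ge2$. At $\alpha=\frac12$ we have $s_n<2$, so (2) is negative for all $\alpha$ slightly above $\frac12$. There the $n$-horizon problem chooses *down*, and $N(\alpha)>n$. Hence $N(\alpha)\to\infty$ as $\alpha\downarrow\frac12$.

*Case $q=3/4$.* For $n\ge3$ and $\alpha>\frac12$ we have $s_n\ge1+\alpha>2q$. So (2) is positive for all $n\ge 3$ and $\alpha\ne\frac12$, and $N\le3$ on $[0,1)$.

The example shows three things.

- The "if" half of (B) fails when $q=1$.
- The "only if" half fails when $q=3/4$ and $1$ is added to every reward. This changes none of the sets $F^n(\alpha)$ and $F^\infty(\alpha)$, so $N$ remains bounded. But now every component of $v_{1/2}-v_{n,1/2}$ equals $2^{1-n}$ for $n\ge2$. The same happens if *down* is deleted, which leaves only two rules.
- The MDPs with $q=1$ and $q=3/4$ have the same $v_{n,1/2}$ and $F^n(\frac12)$ for every $n$, and the same $F^\infty(\alpha)$ for every $\alpha$. No criterion that uses only these data can characterize boundedness for all MDPs.

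### 3.1. Turnpike integers in the interior of the partition

A rule that is best for a long horizon has a small gap.

**Lemma 1.** *If $f\in F^n(\alpha)$ and $0\le j\le n$, then*

$$
g_\alpha(f)\le\alpha^{n-j}\,\|v_\alpha-v_{j,\alpha}\|.
$$

*Proof.* We have $v_{n,\alpha}=r_f+\alpha P_fv_{n-1,\alpha}\le r_f+\alpha P_fv_\alpha$. Therefore $0\le\Delta_\alpha(f)\le v_\alpha-v_{n,\alpha}$. Now apply the contraction inequality $n-j$ times. ∎

**Theorem 1.** *If $I=[\alpha_0,\alpha_1]\subset[0,1)$ contains no critical point, then $N(I)<\infty$.*

*Proof.* Since $N(0)=1$, we consider only $\alpha>0$. Let $f$ be a rule that is not optimal at some such $\alpha\in I$. Then it is optimal at none of them, and there are $\delta>0$ and $k\ge0$ with

$$
g_\alpha(f)\ge\delta\alpha^k\qquad(\alpha\in I,\ \alpha>0).
$$

Indeed, away from $0$ the continuous positive function $g_\alpha(f)$ has a positive minimum. If $\alpha_0=0$, some component of $\Delta_\alpha(f)$ is a non-zero rational function on $I$, and so vanishes to at most finite order at $0$.

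Let $K=\max_{\alpha\in I}\|v_\alpha\|$. If $f\in F^n(\alpha)$ and $n\ge k$, then Lemma 1 with $j=0$ gives $\delta\le K\alpha_1^{\,n-k}$. This fails for all $n$ beyond a threshold that does not depend on $\alpha$. Take the largest threshold over the finitely many rules $f$. ∎

This proves (I). The decomposition into turnpike intervals (Theorem 2 of Lewis and Paul) follows from it.

**Corollary 1.** *If $I\subset[0,1)$ is an interval with $N(I)<\infty$, then $I$ is a finite union of intervals, some possibly single points, on each of which $N$ is constant.*

*Proof.* On $I$, the value $N(\alpha)$ is determined by $F^\infty(\alpha)$ and the sets $F^n(\alpha)$ with $n\le N(I)$. These are determined by the signs of the finitely many rational functions $v^f_\alpha(x)-v^h_\alpha(x)$ and $v^\pi_{n,\alpha}(x)-v^\sigma_{n,\alpha}(x)$, $n\le N(I)$. Cut $I$ at the zeros of those that do not vanish identically. ∎

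### 3.2. Turnpike integers on the boundary of the partition

Throughout this subsection, $I\subset(0,1)$ is a closed interval of positive length whose only critical point is $\beta$. Excluding $0$ loses nothing, by Theorem 1.

The one or two components of $I\setminus\{\beta\}$ are the **sides** of $\beta$. On a side $J$ the set of optimal rules is a constant set $F^\infty(J)$, and $F^\infty(J)\subseteq F^\infty(\beta)$ by continuity. A rule outside $F^\infty(\beta)$ is therefore optimal nowhere on $I$, so its gap has a positive minimum there. By Lemma 1 with $j=0$, there is $n_0$ such that

$$
F^n(\alpha)\subseteq F^\infty(\beta)\qquad\text{for all }\alpha\in I,\ n\ge n_0. \tag{3}
$$

We first recover the "if" half of (B) for two rules.

**Theorem 2.** *Suppose rewards are non-negative, exactly two rules are optimal at $\beta$, and value iteration converges finitely at $\beta$. Then $N(I)<\infty$.*

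*Proof.* Let $v_{M,\beta}=v_\beta$, and let $\pi=(f_0,\dots,f_{M-1})$ be $M$-horizon optimal at $\beta$. Write $X_0,X_1,\dots$ for the states visited under $\pi$. For every $\alpha$, telescoping gives

$$
v_\alpha(x)-v^\pi_{M,\alpha}(x)=\mathbb E^\pi_x\Big[\sum_{k<M}\alpha^k\Delta_\alpha(X_k,f_k(X_k))+\alpha^Mv_\alpha(X_M)\Big]. \tag{4}
$$

At $\alpha=\beta$ the left side is zero and all terms on the right are non-negative, so they vanish almost surely. Thus, almost surely, each action taken is used by some rule in $F^\infty(\beta)$, and no reward can be earned from $X_M$. The latter fact gives $v_\alpha(X_M)=0$ for every $\alpha$. With $D(\alpha)=\max_{f\in F^\infty(\beta)}g_\alpha(f)$, equation (4) yields

$$
\|v_\alpha-v_{M,\alpha}\|\le\|v_\alpha-v^\pi_{M,\alpha}\|\le M\,D(\alpha).
$$

Let $n\ge\max(n_0,M)$ and $\alpha\in I$, and suppose $f\in F^n(\alpha)$ is not optimal at $\alpha$. By (3), $f$ is one of the two rules in $F^\infty(\beta)$. The other must be optimal at $\alpha$, so $D(\alpha)=g_\alpha(f)>0$. Lemma 1 with $j=M$ now gives $1\le M(\max I)^{n-M}$, which fails for large $n$. ∎

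Finite convergence is not necessary for boundedness. We replace it by the following tie condition.

**Condition T.** For each side $J$, we have $F^n(\beta)\cap F^\infty(J)\neq\emptyset$ for all sufficiently large $n$.

By Example 1, this condition cannot be sufficient without a further hypothesis.

**Definition 3.** The point $\beta$ is **simple** if there is $c>0$ such that $g_\alpha(f)\ge c|\alpha-\beta|$ whenever $\alpha\in I$ and $f\notin F^\infty(\alpha)$.

**Theorem 3.** *(a) If $N(I)<\infty$, then Condition T holds.*

*(b) If $\beta$ is simple and Condition T holds, then $N(I)<\infty$.*

*Proof.* (a) Fix $n\ge N(I)$ and a side $J$. For $\alpha\in J$ we have $F^n(\alpha)\subseteq F^\infty(J)$. So one rule of $F^\infty(J)$ lies in $F^n(\alpha)$ along a sequence $\alpha\to\beta$. By continuity in (1), it lies in $F^n(\beta)$.

(b) Put $u_n(\alpha)=\alpha^{-n}(v_\alpha-v_{n,\alpha})$. By (1), every rule $f$ satisfies

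$$
u_n(\alpha)\le\alpha^{-n}\Delta_\alpha(f)+P_fu_{n-1}(\alpha),\quad\text{with equality if }f\in F^n(\alpha). \tag{5}
$$

Choose $M\ge n_0$ so that the intersections in Condition T are non-empty for all $n>M$. Let $L$ be a Lipschitz constant of $u_M$ on $I$. Fix $\alpha$ in a side $J$ and put $z_n=u_n(\alpha)-u_n(\beta)$.

For $n>M$, take any $f\in F^n(\alpha)$ and any $h\in F^n(\beta)\cap F^\infty(J)$. Then $\Delta_\alpha(h)=\Delta_\beta(h)=0$, and $\Delta_\beta(f)=0$ by (3). Subtract (5) at $\beta$ from (5) at $\alpha$, first for $f$ and then for $h$. This gives

$$
\alpha^{-n}\Delta_\alpha(f)+P_fz_{n-1}\ \le\ z_n\ \le\ P_hz_{n-1}. \tag{6}
$$

Since $\Delta_\alpha(f)\ge0$ and the matrices are stochastic, (6) implies $\|z_n\|\le\|z_{n-1}\|$. By induction, $\|z_{n-1}\|\le\|z_M\|\le L|\alpha-\beta|$. Comparing the two ends of (6) then gives

$$
g_\alpha(f)\le2L\alpha^n|\alpha-\beta|.
$$

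Once $2L(\max I)^n<c$, Definition 3 forces $f\in F^\infty(\alpha)$. This threshold does not depend on $\alpha$, and the point $\alpha=\beta$ is covered by (3). ∎

#### 3.2.1. Discussion

Finite convergence at $\beta$ gives $F^n(\beta)=F^\infty(\beta)$ for large $n$, and hence Condition T. So the "if" half of (B) also holds at simple break points. In Example 1 with $q=1$, four rules are optimal at $\frac12$, and the gap of (*down*, *stay*) to the right of $\frac12$ is $(2\alpha-1)^2/(1-\alpha)$. Thus neither the two-rule hypothesis of Theorem 2 nor the simplicity hypothesis of Theorem 3(b) can be dropped.

We can now locate the error in the "only if" half. Suppose exactly two rules $f,h$ are optimal at a break point $\beta$ interior to $I$. Then Condition T is Condition C of Lewis and Paul, and it is equivalent to

$$
(P_f-P_h)(v_\beta-v_{n,\beta})=0\qquad\text{for all large }n.
$$

Their Lemma 2 concludes that $v_{n,\beta}=v_\beta$ for large $n$. But $P_f-P_h$ is always singular, since it annihilates constant vectors.

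Finally, we comment on Definition 1. Read literally, their definition of a degenerate point overlooks a rule that is optimal at exactly two points of $I_i$. Their proof of (I) excludes such rules, as Definition 1 does, and it has to. To see this, let a single decision choose between two deterministic, eventually constant reward streams. Let the first minus the second have generating function $(1-2\alpha)^2(1-3\alpha)^2/(1-\alpha)$.

The first stream is then always optimal, and the second is optimal only at $\frac13$ and $\frac12$. The termwise difference is eventually $4$, so at $\alpha=\frac12$ the second stream is strictly better for every long finite horizon. By Theorem 3(a), $N$ is unbounded near $\frac12$.

### 3.3. Unbounded turnpike integers: the typical case

Fix the states, actions and transition probabilities, and let $m$ be the number of state-action pairs. "Almost every" refers to Lebesgue measure on reward vectors $r\in[0,\infty)^m$.

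**Theorem 4.** *(a) For almost every $r$, every critical point is simple. For these $r$, and $I$ as in Section 3.2, $N(I)<\infty$ if and only if Condition T holds.*

*(b) If every $P_f$ is nonsingular, then for almost every $r$, $N$ is unbounded in every neighborhood of every break point.*

*Proof.* (a) For a rule $d$ and a pair $(x,a)$ with $a\ne d(x)$, put

$$
\phi(\alpha)=v^d_\alpha(x)-\alpha\sum_yp(y|x,a)v^d_\alpha(y).
$$

This rational function does not involve $r(x,a)$, and it takes only finitely many values at the zeros of $\phi'$ in $(0,1)$. By Fubini's theorem, for almost every $r$ and all $d,x,a$, the reward $r(x,a)$ is not one of these values. Fix such an $r$.

Let $J$ be a side of a critical point $\beta$, let $d\in F^\infty(J)$, and let $f\notin F^\infty(J)$. If $f\notin F^\infty(\beta)$, its gap has a positive minimum on $I$. Otherwise choose $x$ with $a=f(x)\neq d(x)$. On $J\cup\{\beta\}$ we have $\Delta_\alpha(x,a)=\phi(\alpha)-r(x,a)$. This vanishes at $\beta$, so $\phi'(\beta)\ne0$. Hence $g_\alpha(f)/|\alpha-\beta|$ is bounded away from zero near $\beta$ in $J$, and on the rest of $J$ by compactness. So $\beta$ is simple, and Theorem 3 applies.

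(b) Suppose $N$ is bounded near a break point $\beta$. The two sides of $\beta$ have no optimal rule in common. By Theorem 3(a), for some $n\ge2$ there are distinct rules $f,h\in F^n(\beta)\cap F^\infty(\beta)$. Choose $x$ with $a=h(x)\ne f(x)$. Let $\mu$ be the row vector $p(\cdot|x,a)-p(\cdot|x,f(x))$, and let $\pi=(f_1,\dots,f_{n-1})$ be $(n-1)$-horizon optimal at $\beta$. The infinite horizon tie at $x$, and its difference from the $n$-horizon tie, give

$$
r(x,a)-r(x,f(x))+\beta\mu v^f_\beta=0,\qquad \mu\,(v^f_\beta-v^\pi_{n-1,\beta})=0. \tag{7}
$$

There are countably many choices of $(f,x,a,n,\pi)$. It suffices to show, for each choice, that the vectors $r\in\mathbb R^m$ that solve (7) for some $\beta\in(0,1)$ form a null set. If $\mu=0$, they lie in a fixed hyperplane, so assume $\mu\neq0$.

The left sides in (7) are linear forms in $r$ whose coefficients are smooth in $\beta$. We claim that they are independent for each $\beta$. The first is non-zero, since the coefficient of $r(x,a)$ in it is $1$. Given $z\in\mathbb R^{\mathbb X}$, evaluate both forms at

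$$
r(y,b)=z(y)-\beta\sum_{y'}p(y'|y,b)z(y'),
$$

which is a potential-based reward in the sense of Ng et al. (1999). Telescoping gives $v^f_\beta=z$ and $v^\pi_{n-1,\beta}=z-\beta^{n-1}P_{f_1}\cdots P_{f_{n-1}}z$. So the first form vanishes, while the second equals $\beta^{n-1}\mu P_{f_1}\cdots P_{f_{n-1}}z$. By nonsingularity this is non-zero for some $z$, which proves the claim.

By the implicit function theorem, the solutions $(\beta,r)$ of (7) form a smooth manifold of dimension $m-1$. Its projection to $\mathbb R^m$ is a null set. ∎

The hypothesis of (b) holds for almost every choice of transition probabilities. Indeed, $\det P_f$ is a polynomial in them that equals $1$ when $P_f$ is the identity.

## 4. Discussion and conclusion

The uniform turnpike theorem rests on one comparison. The gap of a rule chosen at horizon $n$ is $O(\alpha^n)$, while away from critical points (and from $0$) the gap of a non-optimal rule is bounded below. Near a simple critical point that satisfies Condition T, the same comparison works after both quantities are divided by $|\alpha-\beta|$.

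The warning of Lewis and Paul about point estimates of the discount factor stands. For almost every finite MDP, no single rolling horizon gives optimal decisions throughout a neighborhood of a break point. However, finite convergence of value iteration does not characterize the exceptions.

We have not found a necessary and sufficient condition at critical points that are not simple. These include all degenerate points, where a smooth non-negative gap component must vanish to at least second order. Example 1 shows that any such condition must use more than the value iterates at the critical point and the optimal rules around it.

## References

Feinberg, E. A., G. He. 2025. Properties of turnpike functions for discounted finite MDPs. arXiv:2502.05375.

Lewis, M. E., A. Paul. 2019. Uniform turnpike theorems for finite Markov decision processes. *Mathematics of Operations Research* **44**(4) 1145–1160.

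MacQueen, J. 1967. A test for suboptimal actions in Markovian decision problems. *Operations Research* **15**(3) 559–561.

Ng, A. Y., D. Harada, S. Russell. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. *Proceedings of the 16th International Conference on Machine Learning*, 278–287.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York.

Shapiro, J. F. 1968. Turnpike planning horizons for a Markovian decision model. *Management Science* **14**(5) 292–300.

Smallwood, R. D. 1966. Optimum policy regions for Markov processes with discounting. *Operations Research* **14**(4) 658–669.
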